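# Evading Day-ahead Market Power Mitigation with Demand Bids in a Two-stage Electricity Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** Day-ahead market power mitigation (MPM) replaces generators' offers with default bids but leaves the demand side of the auction open. We ask what default bids can achieve when the mitigated generators may also bid on that side. We use the deterministic, complete-information market of Bansal, Chen, You, and Mallada, with inelastic loads, real-time intercept bids, and pure strategies. For quadratic costs, the known effect of cost-based default bids is reversed. The equilibrium is unique, and both prices, the total load payment, and the total generator profit exceed their competitive levels. We then consider all monotone default rules. Suppose costs are quadratic, one generator is strictly cheapest, and the real-time slope exceeds a sharp threshold. Then a rule sustains the competitive outcome only if it serves all further demand from that generator alone, at a constant price. Conversely, one flat default bid at the competitive price, placed on that generator, makes the competitive outcome the unique equilibrium outcome for every real-time slope. This extends to convex costs if that generator is uncapacitated and its marginal cost is uniformly no steeper than its rivals'. For some other convex costs and slopes, no monotone rule sustains the competitive outcome.

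## I. Introduction

System operators restrain generators by replacing noncompetitive offers with default bids based on cost estimates. Bansal, Chen, You, and Mallada [1] analyze this policy in a two-stage market where generators bid the intercept of a supply function and loads bid quantities. They find that real-time mitigation empties the day-ahead market. Day-ahead mitigation keeps most trade there and pushes total generator profit below its competitive level.

That analysis keeps generators off the demand side. Yet the model lets any load buy day-ahead and resell in real time, and US markets offer this option to generators through virtual bids. Such bids have no production cost on which to base a default bid [6]. The omission matters especially under intercept bidding. A generator with default bid $\lambda/c_j$ that also buys a quantity $v_j$ has net supply $\lambda/c_j-v_j$, which is again an intercept bid.

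The operator could prohibit these bids, if it can attribute them to generators, and so recover the model of [1]. We ask what default bids can do without a prohibition. Which of them, if any, still deliver the competitive outcome?

**Contributions:** We obtain three groups of results.

1. *Cost-based default bids:* For arbitrary quadratic costs, we find the unique equilibrium in closed form. Both prices, the total payment, and the total generator profit always exceed their competitive levels. With identical generators, the policy raises the payment above that of the symmetric unmitigated equilibrium exactly when the day-ahead slope it replaces exceeds $1/c$.

2. *General default bids:* We allow any monotone rule, possibly nonlinear and based on exact cost information. Assume quadratic costs, a strictly cheapest generator, and a real-time slope above an explicit, sharp threshold. To sustain the competitive outcome, the rule must serve all further demand from the cheapest generator at a constant price. Rules that draw without limit on the other generators stay an explicit distance from that outcome.

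3. *A flat default bid:* One flat bid at the competitive price on the cheapest generator gives efficient dispatch, competitive prices, and all demand cleared day-ahead in every equilibrium. None of the strategic equilibria in [1] has all three properties. We prove this for convex costs under a curvature condition, allowing capacity limits on the other generators. The condition cannot simply be dropped.

**Related Work:** The closest work is [1], together with its precursor [2], the slope-bidding analysis [3], and the later study [4]. To our knowledge, none of these lets a mitigated generator bid on the demand side. The concern that virtual bids may undercut mitigation is not ours: California's market monitor examined it for local mitigation through examples [5], [6]. We supply an equilibrium analysis over all monotone default rules.

Independent virtual traders close the price gap between the stages as their number grows [7], [8]. Here, adding such traders does not remove the markup. Forward sales can sharpen spot competition [9], forward purchases can soften it [10], and dominant firms withhold supply from the earlier market [11]. The deviation behind our necessity result is a relative of the settlement-price manipulation in [12]. That the allocation of regulated contracts among asymmetric firms matters is shown in [13], in a model where contract volumes are exogenous. In our model, generators can trade out of their allocations.

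**Paper Organization:** Section II gives the model. Section III treats cost-based default bids and Section IV general ones. Section V compares the policies and Section VI concludes. Proofs are in the appendices.

*Notation:* The subdifferential of $C$ is $\partial C$. The symbol $\Delta$ denotes the change in a quantity caused by a deviation.

## II. Market Model

### A. Social Planner Problem

There are $n\ge2$ generators and $L\ge1$ loads. Load $l$ has inelastic demand $d_l\ge0$, and $d=\sum_l d_l>0$. Generator $j$ produces $g_j$ at cost $C_j(g_j)$. Each $C_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, proper, and convex, and $C_1$ is finite and differentiable. The planner solves

$$\min_g\ \sum_j C_j(g_j)\quad\text{s.t.}\quad\sum_j g_j=d. \tag{1}$$

In every case below, (1) has a unique solution $g^*$. Its multiplier $\lambda^*=C_1'(g_1^*)$ lies in every $\partial C_j(g_j^*)$.

*Quadratic costs* are those of [1], namely $C_j(g)=c_jg^2/2$ on $\mathbb R$ with $c_j>0$. For these we put

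$$K=\sum_j c_j^{-1},\qquad \omega_j=\frac1{c_jK},$$

so that $\lambda^*=d/K$ and $g_j^*=\omega_jd$.

### B. Two-stage Market Mechanism

*1) Day-ahead Market:* Generators' supply offers are replaced by default bids. These matter only through the price and the awards that they produce.

**Definition 1.** A *monotone default rule* consists of nondecreasing functions $\Lambda,X_1,\dots,X_n:\mathbb R\to\mathbb R$ with $\sum_jX_j(Q)=Q$. At total bid demand $Q$, the price is $\lambda^d=\Lambda(Q)$ and generator $j$ is awarded $X_j(Q)$.

Each $X_j$ is automatically $1$-Lipschitz. The functions may depend on the true costs and demands in any way.

Load $l$ bids the quantity $d_l-z_l$, leaving $z_l\in\mathbb R$ for real time. Generator $j$ may submit a demand bid $v_j\in\mathbb R$, where a negative bid is a sale. With $R=\sum_lz_l$, total bid demand and the net sale of generator $j$ are

$$Q=d-R+\sum_jv_j,\qquad x_j=X_j(Q)-v_j. \tag{2}$$

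*2) Real-time Market:* The day-ahead outcome is observed. Generator $j$ then chooses an intercept $\beta_j$ and sells

$$r_j=b^r\lambda^r-\beta_j,$$

where $b^r>0$ is fixed and $\lambda^r$ solves $\sum_jr_j=R$. The resale of $v_j$ is included in $r_j$, so output is $g_j=x_j+r_j$. We write

$$a=\frac1{(n-1)b^r},\qquad \eta=\lambda^r-\lambda^d .$$

### C. Participant Behavior

All participants are strategic and have complete information. Generator $j$ maximizes

$$\pi_j=\lambda^dx_j+\lambda^rr_j-C_j(g_j),$$

and load $l$ minimizes its payment $\lambda^dd_l+\eta z_l$. A load with $d_l=0$ is an independent virtual trader.

### D. Market Equilibrium

**Definition 2.** An *equilibrium* is a subgame perfect equilibrium in pure strategies. It is *competitive* if $g=g^*$ and $\lambda^d=\lambda^r=\lambda^*$.

The real-time stage is solved as in [1, Theorem 2].

**Lemma 1.** *After every day-ahead outcome, the real-time game has a unique equilibrium. It is determined by*

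$$\lambda^r-ar_j\in\partial C_j(x_j+r_j)\ \ \forall j,\qquad\sum_j(x_j+r_j)=d. \tag{3}$$

The proof is in Appendix A. Payoffs are therefore functions of the day-ahead bids $(v,z)$. For quadratic costs, we use the abbreviations

$$\sigma_j=\frac a{a+c_j},\qquad\theta_j=1-\sigma_j,\qquad T=\sum_j\sigma_j,\qquad w_j=\frac{\sigma_j}T .$$

## III. Equilibrium with Cost-based Default Bids

Let costs be quadratic. The day-ahead policy of [1] is the rule $\Lambda(Q)=Q/K$, $X_j(Q)=\omega_jQ$. By (2),

$$x_j=c_j^{-1}\lambda^d-v_j. \tag{4}$$

The mitigated market is thus an unmitigated intercept market in which generator $j$ has day-ahead slope $1/c_j$. Define

$$\rho_j=\frac1{1+\sigma_j(T-\sigma_j)},\qquad A_i=\sum_j\rho_j\omega_j^{\,i}\quad(i=0,1,2),$$

$$u=1-TA_2,\qquad W=u(L+A_0)-A_1(1-TA_1).$$

**Theorem 1.** *Assume quadratic costs and cost-based default bids. For every $b^r>0$, we have $0<u<1$ and $W>0$, and the equilibrium exists and is unique. It is given by*

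$$\lambda^d=\frac{L+A_0+TA_1-1}{W}\lambda^*,\qquad \eta=\frac{u-A_1}{W}\lambda^*, \tag{5}$$

$$r_j=\frac{T\rho_j}a(\omega_j\lambda^d+\eta),\qquad v_j=\frac{ar_j-\sigma_j\eta}{a\theta_j},\qquad z_l=\frac Ta\Big(\frac{d_l}K-\eta\Big). \tag{6}$$

*Moreover:*

*(a) $\lambda^d>\lambda^*$, $\lambda^r>\lambda^*$, and $0<R<d$.*

*(b) The total load payment and the total generator profit strictly exceed their competitive levels.*

*(c) The ratio of the total payment to $\lambda^*d$ tends to $1/u$ as $L\to\infty$ with $d$ fixed. It tends to $1/(1-\sum_j\omega_j^2)$ as $b^r\to0$.*

The proof is in Appendix B. Without generator demand bids, the same policy keeps both the payment and the profit below their competitive levels, and the payment ratio tends to $1$ in both limits of (c) [1, Table II]. With them, the ratio has no upper bound, since $\sum_j\omega_j^2\to1$ as $c_1\to0$.

**Corollary 1.** *Let $c_j=c$ for all $j$. Compare the equilibrium of Theorem 1 with the symmetric equilibrium of the unmitigated market with day-ahead slope $b^d$. The policy raises the total payment if $b^d>1/c$, lowers it if $b^d<1/c$, and changes nothing if $b^d=1/c$.*

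The proof is also in Appendix B. The numerical comparison in [1, Fig. 1] uses $b^d=1/c$. Once generators may bid demand, its mitigated and unmitigated panels coincide.

## IV. Equilibrium with General Default Bids

A rising default price rewards a generator for adding demand. One might therefore fix the day-ahead price at $\lambda^*$. This is not enough, because the identity of the seller also matters.

### A. Necessary Form of the Default Bids

Let costs be quadratic with $c_1<c_2\le\dots\le c_n$. Let $\bar a>0$ be the solution of

$$\Big(1+\sum_{k\ge2}\frac{c_2+\bar a}{c_k+\bar a}\Big)\Big(\sqrt{1+2\bar a/c_1}-1\Big)=2\Big(\frac{c_2}{c_1}-1\Big). \tag{7}$$

It is unique because the left side increases strictly from $0$ to $\infty$. Put $\bar b=1/((n-1)\bar a)$ and

$$\varphi_j(\mu)=\mu(\theta_j+\sigma_j\mu)-\tfrac12\sigma_j\theta_j(1-\mu)^2,\qquad\varphi=\varphi_1(w_1-w_2). \tag{8}$$

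**Definition 3.** The *flat rule* $F_i(p)$ is $\Lambda\equiv p$, $X_i(Q)=Q$, and $X_k\equiv0$ for $k\ne i$.

Under $F_i(p)$, generator $i$ must buy or sell any quantity at price $p$. The other generators sell whatever they choose, through $x_k=-v_k$.

**Theorem 2.** *Assume quadratic costs with $c_1<c_2\le\dots\le c_n$.*

*(a) Let $b^r>\bar b$. If a monotone default rule has a competitive equilibrium with total bid demand $Q^*$, then*

$$\Lambda(Q)=\lambda^*\quad\text{and}\quad X_k(Q)=X_k(Q^*)\qquad\text{for all }Q\ge Q^*,\ k\ge2 .$$

*(b) Let $b^r>\bar b$. Then $\varphi>0$. If a monotone default rule has $\sum_{k\ge2}X_k(Q)\to\infty$ as $Q\to\infty$, each of its equilibria satisfies*

$$\max\big\{|\lambda^d-\lambda^*|,\ |\lambda^r-\lambda^*|,\ |c_1g_1-\lambda^*|\big\}\ \ge\ \frac{a\varphi}{a\varphi+6c_1}\,\lambda^* .$$

*(c) The threshold is sharp: if $b^r\le\bar b$, then $F_2(\lambda^*)$ has a competitive equilibrium.*

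The proof is in Appendix C. When generator 1 buys day-ahead, it shifts forward obligations to its rivals. They expand output less readily than generator 1 contracts it. The real-time price therefore rises, and generator 1 resells its purchase at a gain. For $b^r>\bar b$, this gain exceeds its loss from distorted production.

Part (b) covers every linear default rule that gives some rival a positive slope. Its bound does not depend on the rule, so such rules cannot even approach the competitive outcome.

### B. A Flat Default Bid

The form singled out by Theorem 2 works, and it works beyond quadratic costs.

**Assumption 1.** For some $\gamma>0$, the derivative $C_1'$ is $\gamma$-Lipschitz on $\mathbb R$, and $C_j(g)-\gamma g^2/2$ is convex for every $j\ge2$.

Generators $j\ge2$ may have kinks and capacity limits. Quadratic costs satisfy the assumption whenever $c_1=\min_jc_j$, with ties allowed.

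**Theorem 3.** *Let Assumption 1 hold and let $b^r>0$ be arbitrary.*

*(a) The rule $F_1(\lambda^*)$ has an equilibrium. Every equilibrium is competitive and has $r_j=0$ and $z_l=0$ for all $j,l$.*

*(b) If $p\ne\lambda^*$, then in every equilibrium of $F_1(p)$ the price $\lambda^r$ lies strictly between $\lambda^*$ and $p$.*

*(c) For quadratic costs, $F_1(p)$ has a unique equilibrium outcome $(\lambda^r,x,r,z)$ for every $p$, and this outcome is affine in $p$.*

The proof is in Appendix D. The bid $v_1$ has no effect, since generator 1 would be trading with itself. Any other participant who trades against generator 1 moves the real-time price against its own position, if it moves it at all.

**Corollary 2.** *Assume quadratic costs with $c_1<c_2\le\dots\le c_n$, and $b^r>\bar b$. A monotone rule with affine $\Lambda,X_1,\dots,X_n$ has a competitive equilibrium if and only if it is $F_1(\lambda^*)$, up to constant shifts of the awards.*

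Necessity is Theorem 2(a). Sufficiency is Theorem 3(a), because generators absorb constant shifts into their demand bids.

### C. Costs for Which No Default Bid Works

**Theorem 4.** *Let $0<c<c'$. Suppose all generators have marginal cost $cg$ for $g\le d/n$ and $cd/n+c'(g-d/n)$ for $g\ge d/n$. If*

$$a<\frac{2(c'-c)\big(c'+(n-1)c\big)}{n^2c}, \tag{9}$$

*then no monotone default rule has a competitive equilibrium.*

The proof is in Appendix E. Here every generator contracts output more readily than its rivals expand it. Each would therefore have to be the sole seller of additional demand.

## V. Market Analysis

Table I uses four identical generators, four loads, and $b^r=1/c$. Payments and profits are divided by their competitive values. The first two rows follow from [1], the third from Theorem 1, and the last from Theorem 3.

**Table I: Equilibrium outcomes under four day-ahead policies**

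| Policy | Payment | Profit | Day-ahead share $1-R/d$ |
|---|---|---|---|
| No mitigation, $b^d=10/c$ | 1.089 | 1.177 | 0.741 |
| Cost-based, generator demand bids prohibited | 0.880 | 0.760 | 0.850 |
| Cost-based, generator demand bids allowed | 1.261 | 1.523 | 0.222 |
| Flat rule $F_1(\lambda^*)$, demand bids allowed | 1 | 1 | 1 |

The flat rule mitigates only one generator. At a fixed day-ahead price, any price-dependent bid reduces to a quantity. Theorem 3 therefore also holds if the other generators keep their intercept bids, or if participants submit arbitrary demand curves.

The operator needs to know only $\lambda^*$ and which generator plays the role of generator 1. An error in the posted price does distort the outcome. By Theorem 3, however, the equilibrium spread reveals it: $p-\lambda^r$ has the sign of $p-\lambda^*$, and a zero spread certifies efficient dispatch.

## VI. Conclusions

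Under quadratic costs, cost-based default bids leave prices, payments, and total profit above their competitive levels once generators can bid demand. If one generator is strictly cheapest and the real-time slope exceeds a sharp threshold, a monotone rule can restore competition only by making that generator the sole seller of further demand at a fixed price. Under Assumption 1, this obligation, imposed at the competitive price, yields the competitive outcome uniquely.

Our results concern pure equilibria of a deterministic single-node market with observed positions. Demand uncertainty, congestion, and a capacity limit on the obligated generator remain open.

## Appendix A: Proof of Lemma 1

Given its rivals' intercepts, generator $j$ can attain any $r_j\in\mathbb R$, at the price $\lambda^r=\text{const}-ar_j$. Its profit is concave in $r_j$ and is maximal exactly when the inclusion in (3) holds.

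Let $\psi_j=(\partial C_j+a\,\mathrm{id})^{-1}$. This function is defined on all of $\mathbb R$, nondecreasing, and $1/a$-Lipschitz. Since $C_1$ is finite and differentiable, $\psi_1$ is a strictly increasing bijection. Condition (3) reads

$$g_j=\psi_j(\lambda^r+ax_j),\qquad\sum_j\psi_j(\lambda^r+ax_j)=d. \tag{10}$$

This has exactly one solution, which the bids $\beta_j=b^r\lambda^r-r_j$ realize. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Put

$$\tau_j=a/c_j=\sigma_j/\theta_j,\qquad\bar\theta=\sum_j\omega_j\theta_j,\qquad q_j=T\rho_j,\qquad y_j=ar_j .$$

Direct substitution gives

$$\bar\theta K=T/a,\qquad T\omega_j=\bar\theta\tau_j,\qquad1/\rho_j=\sigma_j(T+\theta_j)+\theta_j .$$

Also $\bar\theta-\theta_j=\sum_{k\ne j}\omega_k(\sigma_j-\sigma_k)<(1-\omega_j)T$. Hence

$$\bar\theta/\theta_j=\bar\theta+T\omega_j<T+\theta_j. \tag{11}$$

Multiplying (11) by $\sigma_j$ gives $T\omega_j<1/\rho_j$, that is, $q_j\omega_j<1$. Thus $u=1-\sum_jq_j\omega_j^2\in(0,1)$.

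*Step 1: Best responses.* From (2), (3), and (4),

$$y_j=\sigma_j\eta+a\theta_jv_j,\qquad aR=T\eta+a\sum_j\theta_jv_j,\qquad K\lambda^d=d-R+\sum_jv_j. \tag{12}$$

So $\partial\lambda^d/\partial z_l=-1/K$ and $\partial\eta/\partial z_l=a/T$. The payment of load $l$ is strictly convex in $z_l$, and its first-order condition is the formula for $z_l$ in (6). Summing over loads gives

$$aR=T(\lambda^*-L\eta). \tag{13}$$

Let $m_j=\lambda^d-c_jg_j=y_j-\eta$. Then

$$\pi_j=\frac{(\lambda^d)^2-m_j^2}{2c_j}+\eta r_j. \tag{14}$$

By (12), the derivatives of $\lambda^d$, $\eta$, $r_j$, and $m_j$ with respect to $v_j$ are, in this order,

$$\frac{a\bar\theta}T,\qquad-\frac{a\theta_j}T,\qquad\frac{\theta_j(T-\sigma_j)}T,\qquad\frac{a\theta_j(T+\theta_j)}T .$$

The last exceeds the first by (11), and the middle two have opposite signs. So (14) is strictly concave in $v_j$. Its first-order condition, multiplied by $T$, is

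$$T\omega_j\lambda^d-\sigma_j(T+\theta_j)(y_j-\eta)-\theta_jy_j+\theta_j(T-\sigma_j)\eta=0,$$

which simplifies to

$$y_j=q_j(\omega_j\lambda^d+\eta). \tag{15}$$

*Step 2: Prices.* Since $g_j=(\lambda^r-y_j)/c_j$, power balance reads $\lambda^r-\sum_j\omega_jy_j=\lambda^*$. Substitute (15) here and in (13), using $aR=\sum_jy_j$:

$$u\lambda^d+(1-TA_1)\eta=\lambda^*,\qquad A_1\lambda^d+(L+A_0)\eta=\lambda^*. \tag{16}$$

Conversely, a solution of (16) defines through (6) bids that satisfy (12) and all first-order conditions. Since $A_0>A_1>A_2$, the determinant of (16) satisfies

$$W=u(L+A_0-A_1)+TA_1(A_1-A_2)>Lu>0 .$$

This proves existence, uniqueness, (5), and (6).

Let $B=A_0A_2-A_1^2$, which is nonnegative by Cauchy–Schwarz. From (5),

$$\frac{W(\lambda^d-\lambda^*)}{\lambda^*}=LTA_2+TB+(T+1)A_1-1, \tag{17}$$

$$\frac{W(\lambda^r-\lambda^*)}{\lambda^*}=(L-1)TA_2+TB+TA_1\ \ge\ TA_1. \tag{18}$$

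Each $\rho_j>1/(T+1)$, so $(T+1)A_1>1$. Both prices therefore exceed $\lambda^*$.

*Step 3: Volume and payment.* We first show that

$$\bar\theta A_1\le u. \tag{19}$$

Let $f_j=\omega_j\rho_j\bar\theta/\theta_j=\omega_j\rho_j(\bar\theta+T\omega_j)$. Then (19) says that $\sum_jf_j\le1$.

We have $\bar\theta\ge\omega_j\theta_j$. Since $T+\theta_j\ge1$, we also have $1/\rho_j\le T+\theta_j$. Hence $f_j\ge\omega_j^2$. Now compute $\sum_jf_j/\rho_j$ in two ways:

$$\sum_j\frac{f_j}{\rho_j}=\sum_jf_j+\sum_{j<k}\sigma_j\sigma_k(f_j+f_k),$$

$$\sum_j\frac{f_j}{\rho_j}=\bar\theta\sum_j\frac{\omega_j}{\theta_j}=1+\sum_{j<k}\omega_j\omega_k\frac{(\theta_j-\theta_k)^2}{\theta_j\theta_k}=1+\sum_{j<k}\sigma_j\sigma_k(\omega_j-\omega_k)^2 .$$

Since $f_j+f_k\ge(\omega_j-\omega_k)^2$, (19) follows.

By (13), $R/d=\bar\theta(1-L\eta/\lambda^*)$. If $\eta\ge0$, then $R\le\bar\theta d<d$, and $R>0$ by (15). If $\eta<0$, then $R>0$, and (5), $W>Lu$, and (19) give $R/d<\bar\theta A_1/u\le1$. This proves (a).

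The total payment $P=\lambda^d(d-R)+\lambda^rR$ therefore exceeds $\lambda^*d$.

*Step 4: Profit when $\eta<0$.* Let $M_j=c_jg_j=\lambda^r-y_j$, so that $\sum_j\omega_jM_j=\lambda^*$. By (15),

$$y_j=q_j\omega_j\lambda^r+q_j(1-\omega_j)\eta<\lambda^r .$$

By (15), (5), and (18),

$$y_j\ge T\eta>-TA_1\lambda^*/W\ge-(\lambda^r-\lambda^*).$$

Thus $0<M_j<2\lambda^r-\lambda^*$. The production cost exceeds its optimum by

$$\frac K2\Big(\sum_j\omega_jM_j^2-(\lambda^*)^2\Big)\le K\lambda^*(\lambda^r-\lambda^*)=(\lambda^r-\lambda^*)d .$$

The payment exceeds $\lambda^*d$ by $(\lambda^r-\lambda^*)d+|\eta|(d-R)$, which is larger. So total profit exceeds its competitive level.

*Step 5: Profit when $\eta\ge0$.* We use the identity

$$\tau_j(q_j-1)=\rho_j\sigma_j(T-\sigma_j-1)=1-\rho_j-\rho_j\sigma_j\in(-q_j,1). \tag{20}$$

We claim that $TA_1\ge1$. By (20),

$$A_1-u=\sum_j\omega_j\rho_j(T\omega_j-\sigma_j)-\sum_j\omega_j\tau_j(q_j-1). \tag{21}$$

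The numbers $T\omega_j-\sigma_j=\tau_j(\bar\theta-\theta_j)$ sum to zero and pass from nonpositive to nonnegative as $\tau_j$ grows. The weights $\omega_j\rho_j$ increase with $\tau_j$, because $1/(\tau_j\rho_j)=(1-\sigma_j)(1/\sigma_j+T-\sigma_j)$. The first sum in (21) is therefore nonnegative.

Suppose that $\sum_j\omega_jq_j=TA_1<1$, and let $\tau_0=\min\{\tau_j:q_j<1\}$. By (20), $q_j<1$ exactly when $\sigma_j>T-1$. Hence $(\tau_j-\tau_0)(q_j-1)\le0$ for all $j$, and the second sum in (21) is at most $\tau_0(TA_1-1)<0$. Then $A_1>u$, so $\eta<0$ by (5). This contradiction proves the claim, and (16) gives $u\lambda^d\ge\lambda^*$.

Let $e_j=q_j\omega_j\lambda^d>0$. Then $y_j=e_j+q_j\eta$ and $m_j=e_j+(q_j-1)\eta$, so

$$\eta y_j-\frac{\tau_j}2m_j^2=-\frac{\tau_j}2e_j^2+e_j\eta\big[1-\tau_j(q_j-1)\big]+\eta^2\Big[q_j-\frac{\tau_j}2(q_j-1)^2\Big].$$

The first bracket is positive by (20). Also by (20), $\tau_j(q_j-1)^2\le q_j$ whether $q_j\ge1$ or $q_j<1$, so the second bracket is positive. Using (14) and $q_j\omega_j<1$,

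$$\sum_j\pi_j\ge\sum_j\frac{(\lambda^d)^2(1-q_j\omega_j)}{2c_j}=\frac{Ku(\lambda^d)^2}2\ge\frac{K\lambda^*\lambda^d}2>\frac{K(\lambda^*)^2}2 .$$

The last term is the competitive profit. This proves (b).

*Step 6: Limits.* As $L\to\infty$, (5) gives $\lambda^d\to\lambda^*/u$ and $\eta\to0$.

As $b^r\to0$, we have $\sigma_j\to1$, $\rho_j\to1/n$, and $\bar\theta\to0$. With $H=\sum_j\omega_j^2$, it follows that $u\to1-H$ and $W\to(1-H)(L+1)$. Hence $\lambda^d\to\lambda^*/(1-H)$, $\eta$ stays bounded, and $R\to0$. This proves (c). ∎

*Proof of Corollary 1.* Write $\sigma=a/(a+c)$. By [1, Theorem 3 and Corollary 1], the unique symmetric equilibrium of the unmitigated market satisfies

$$\frac dR=1+\frac{b^d(1+L\sigma)}{b^r(n+L-1)},\qquad\lambda^d-\lambda^r=\chi\frac{aR}n,\qquad\text{where }\chi=\frac{1-(n-1)\sigma}{n+L-1}.$$

By (3), $\lambda^r=\lambda^*+aR/n$. Hence

$$P-\lambda^*d=\frac{aR}n\big(d+\chi(d-R)\big).$$

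Since $|\chi|<1$, this is strictly increasing in $R\in(0,d)$, and so strictly decreasing in $b^d$. By (4) and the symmetry of (6), the mitigated equilibrium is the case $b^d=1/c$. ∎

## Appendix C: Proof of Theorem 2

We first compute the gain from a deviation under any monotone rule.

**Lemma 2.** *Assume quadratic costs. Let generator $j$ change its demand bid. Let $\xi_k$ be the resulting change in the award of generator $k\ne j$, and let $t=\sum_{k\ne j}\xi_k$. If $t=0$, then $\Delta\pi_j=x_j\Delta\lambda^d$. Otherwise, put*

$$\mu=w_j-\sum_{k\ne j}\frac{\xi_k}tw_k,\qquad h=\sigma_j(1-\mu).$$

*Then*

$$\Delta\pi_j=(x_j-t)\Delta\lambda^d+\big[\eta+ar_j(\mu-h)\big]t+a\varphi_j(\mu)t^2. \tag{22}$$

*Moreover, $\varphi_j$ is increasing on $[0,1]$, and $\varphi_j(w_j-w_i)<0$ whenever $c_j\ge c_i$.*

*Proof.* The $\xi_k$ all have the same sign, so $t=0$ leaves all positions unchanged. In general, $\Delta x_k=\xi_k$ and $\Delta x_j=-t$. Here (10) reads $g_k=\sigma_k(x_k+\lambda^r/a)$, so

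$$\Delta\lambda^r=a\mu t,\qquad\Delta g_j=-ht,\qquad\Delta r_j=(1-h)t. \tag{23}$$

Expanding $\pi_j$ and using $c_jg_j=\lambda^r-ar_j$ gives

$$\Delta\pi_j=(x_j-t)\Delta\lambda^d+\eta t+ar_j\Delta g_j+r_j\Delta\lambda^r+\Delta\lambda^r\Delta r_j-\tfrac12c_j(\Delta g_j)^2 .$$

Substituting (23) and $c_j=a\theta_j/\sigma_j$ yields (22).

Monotonicity of $\varphi_j$ is clear from (8). If $c_j\ge c_i$ and $\mu=w_j-w_i$, then $\mu\le0$ and

$$\theta_j+\sigma_j\mu=\theta_j-w_j(\sigma_i-\sigma_j)\ge\theta_i>0 .$$

So $\varphi_j(\mu)<0$. ∎

*The threshold.* Let $\mu=w_1-w_2\in(0,1)$ and $\zeta=\mu/(\theta_1(1-\mu))$. Since $\theta_1+\sigma_1\mu=\theta_1(1-\mu)+\mu$,

$$\frac{2\varphi}{\theta_1^2(1-\mu)^2}=2\zeta(1+\zeta)-\frac a{c_1}.$$

Thus $\varphi>0$ if and only if $2\zeta>\sqrt{1+2a/c_1}-1$. From $\sigma_1-\sigma_2=\theta_1\sigma_2(c_2/c_1-1)$ we get

$$\zeta=\frac{c_2/c_1-1}{1+\sum_{k\ge2}\sigma_k/\sigma_2}.$$

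Comparison with (7) shows that $\varphi>0$ exactly when $a<\bar a$, that is, when $b^r>\bar b$.

Now let generator 1 raise its demand bid by $v>0$. Then $\Delta\lambda^d\ge0$ and every $\xi_k\ge0$. The total $t(v)$ is continuous and nondecreasing, with $t(0)=0$. Whenever $t>0$, we have $w_1-w_2\le\mu<1$, so $\varphi_1(\mu)\ge\varphi$.

*Part (a).* At a competitive equilibrium, $\eta=0$, $r_1=0$ by (3), and $x_1=g_1^*>0$. If $t(v)>0$ for some $v$, continuity lets us choose $v$ with $0<t(v)\le x_1$. Then (22) gives $\Delta\pi_1\ge a\varphi t^2>0$, a contradiction.

Hence every $\xi_k$ vanishes for every $v>0$. Then $\Delta\pi_1=x_1\Delta\lambda^d$, which forces $\Delta\lambda^d=0$.

*Part (b).* Let $\varepsilon$ be the maximum in the statement. Then $|\eta|\le2\varepsilon$ and $|ar_1|=|\lambda^r-c_1g_1|\le2\varepsilon$.

If $x_1>0$, choose $v$ with $t(v)=x_1$, which is possible because $t(v)\to\infty$. Since $\Delta\pi_1\le0$ and $|\mu-h|\le1$, (22) gives $a\varphi x_1\le4\varepsilon$. This inequality is trivial if $x_1\le0$. On the other hand,

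$$x_1=g_1-r_1\ge\frac{\lambda^*-\varepsilon}{c_1}-\frac{2\varepsilon}a .$$

As $\varphi\le1$, we obtain $a\varphi(\lambda^*-\varepsilon)\le6c_1\varepsilon$, which is the claim.

*Part (c).* Under $F_2(\lambda^*)$, take bids with $x=g^*$ and $z=0$. The outcome is competitive, and the bid of generator 2 affects nothing.

A deviation by $j\ne2$ gains $a\varphi_j(w_j-w_2)t^2$. This is nonpositive for $j\ge3$ by Lemma 2, and for $j=1$ because $\varphi\le0$. A load that chooses $z_l=t$ moves $\lambda^r$ by $aw_2t$ and pays $aw_2t^2$ more. ∎

## Appendix D: Proof of Theorem 3

Eliminating $g_1$ from (1) leaves a closed, proper, strongly convex objective, so $g^*$ exists and is unique. Write $\lambda=\lambda^r$. Under $F_1(p)$, each generator $j\ge2$ freely chooses $x_j$, each load chooses $z_l$, and

$$x_1=d-R-\sum_{j\ge2}x_j .$$

The bid $v_1$ is irrelevant. By Assumption 1, the difference quotients of $\psi_1$ lie in $[1/(\gamma+a),1/a]$, and those of $\psi_j$ for $j\ge2$ lie in $[0,1/(\gamma+a)]$.

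*Step 1: Effect of a deviation.* Let generator $j\ge2$ raise $x_j$ by $t>0$, so that $x_1$ falls by $t$. We claim that

$$0\le\Delta\lambda\le at,\qquad0\le\Delta g_j\le t,\qquad\Delta\lambda+a\Delta g_j>0. \tag{24}$$

At the old price, $\psi_j$ in (10) rises by at most $at/(\gamma+a)$, and $\psi_1$ falls by at least that much. So $\Delta\lambda\ge0$. At the price $\lambda+at$, no argument in (10) is below its old value. So $\Delta\lambda\le at$.

Consequently $\Delta g_k\ge0$ for all $k\ge2$, and

$$\Delta g_j\le-\Delta g_1\le(at-\Delta\lambda)/a\le t .$$

If $\Delta\lambda=0$, then $g_1$ falls strictly and only $g_j$ can offset it, so $\Delta g_j>0$. This proves (24).

If instead a load raises $z_l$ by $t>0$, only $x_1$ changes, and the same comparison gives

$$0<\Delta\lambda\le at. \tag{25}$$

For $t<0$, exchanging the initial and final profiles shows that (24) and (25) hold with all inequalities reversed.

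*Step 2: Existence for $p=\lambda^*$.* Take $x=g^*$ and $z=0$, so that $\lambda=p$ and $r=0$. In general,

$$\pi_j=\big[pg_j-C_j(g_j)\big]+(\lambda-p)r_j .$$

The bracket is maximal at $g_j^*$. After a deviation by $j\ge2$, the last term equals $\Delta\lambda\,(\Delta g_j-t)$, which is nonpositive by (24). A deviating load pays $t\Delta\lambda\ge0$ more. So this profile is an equilibrium.

*Step 3: Signs at any equilibrium.* Let $p$ be arbitrary. Let generator $j\ge2$ change $x_j$ by $t$, and mark new values with a tilde. By (3) and convexity, $\Delta C_j\le(\tilde\lambda-a\tilde r_j)\Delta g_j$, where $\tilde r_j=r_j-t+\Delta g_j$. Therefore

$$\Delta\pi_j\ge(p-\tilde\lambda)t+r_j\Delta\lambda+a\tilde r_j\Delta g_j\ge(p-\lambda)t+(r_j-t)(\Delta\lambda+a\Delta g_j). \tag{26}$$

A load that changes $z_l$ by $t$ changes its payment by

$$(\lambda-p)t+(z_l+t)\Delta\lambda. \tag{27}$$

Suppose $\lambda\le p$, and take $t>0$ small. By (24), the right side of (26) is positive if $r_j>0$. If $r_j=0$ and $\lambda<p$, it is at least $(p-\lambda)t-2at^2>0$. By (25), expression (27) is negative if $z_l<0$, or if $z_l=0$ and $\lambda<p$.

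Hence, at an equilibrium,

$$\lambda\le p\ \Longrightarrow\ r_j\le0\ \text{ for }j\ge2\ \text{ and }\ z_l\ge0\ \text{ for all }l,$$

with strict inequalities if $\lambda<p$. Taking $t<0$ gives the reversed conclusions when $\lambda\ge p$.

*Step 4: Location of the price.* If $\lambda=p$, Step 3 gives $z=0$ and $r_j=0$ for $j\ge2$, and hence $r_1=0$. By (3), $p\in\partial C_j(g_j)$ for all $j$. So $g=g^*$ and $p=\lambda^*$.

If $\lambda<p$, Step 3 gives

$$r_1=R+\sum_{j\ge2}|r_j|>\sum_{j\ge2}|r_j| .$$

Suppose also that $\lambda\le\lambda^*$. For $j\ge2$, (3) gives a subgradient at $g_j$ that is at most $\lambda^*+a|r_j|$. Strong convexity then yields $g_j-g_j^*\le a|r_j|/\gamma$. For generator 1, $C_1'(g_1)\le\lambda^*-ar_1$, and the Lipschitz bound yields $g_1-g_1^*\le-ar_1/\gamma$.

Summing gives $\sum_jg_j<d$, a contradiction. Hence $\lambda^*<\lambda<p$. Symmetrically, $\lambda>p$ implies $p<\lambda<\lambda^*$.

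If $p=\lambda^*$, only the case $\lambda=p$ is possible, which with Step 2 proves (a). If $p\ne\lambda^*$, that case is impossible, which proves (b).

*Step 5: Quadratic costs.* Here $c_1=\min_jc_j$. For $j\ge2$, put $\mu_j=w_j-w_1\le0$ and $\kappa_j=\sigma_j(1-\mu_j)-\mu_j>0$. By Lemma 2, generator $j$ has a strictly concave problem with first-order condition $ar_j=\eta/\kappa_j$. Each load has a strictly convex problem with first-order condition $az_l=-\eta/w_1$.

Substitute these and $r_1=R-\sum_{j\ge2}r_j$ into the balance condition $\lambda-\lambda^*=a\sum_j\omega_jr_j$. This gives $\lambda-\lambda^*=-\Gamma\eta$, where

$$\Gamma=\frac{L\omega_1}{w_1}+\sum_{j\ge2}\frac{\omega_1-\omega_j}{\kappa_j}>0 .$$

Since $\lambda=p+\eta$, the unique solution is $\eta=(\lambda^*-p)/(1+\Gamma)$. It determines $\lambda$, $r$, $z$, and $x_j=(\lambda-ar_j)/c_j-r_j$ as affine functions of $p$. These satisfy (3) and all first-order conditions, which proves (c). ∎

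## Appendix E: Proof of Theorem 4

Suppose a monotone rule has a competitive equilibrium. Then $x_k=g_k=d/n$ for all $k$, and $r=0$, $\eta=0$.

Fix $j$ and let it raise its demand bid. Compute the real-time changes from (23) as if generator $j$ had cost coefficient $c$ and every rival had coefficient $c'$. When $t>0$, we have $0<\mu<1$, so

$$\Delta g_j=-ht\le0,\qquad\Delta g_k=\sigma_k(\xi_k+\mu t)\ge0\quad(k\ne j).$$

Each generator thus moves along the branch of its marginal cost that has the assumed slope. By Lemma 1, these are the true equilibrium changes, and (22) gives the true gain.

For $c_1=c$ and $c_2=\dots=c_n=c'$, the solution of (7) is the right side of (9). The proof of Theorem 2(a) therefore applies to generator $j$. It shows that $X_k$ is constant on $[Q^*,\infty)$ for every $k\ne j$.

Applying this to two different generators $j$ makes every award constant on $[Q^*,\infty)$. This contradicts $\sum_kX_k(Q)=Q$. ∎
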